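\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\deq}{\overset{d}{=}}
\newcommand{\tri}{\boldsymbol{\Delta}}
\newcommand{\Dp}{\Delta_{\mathrm p}}

\begin{document}

\title{\bf A short proof of the precision formulae for the SPDE approach with bivariate splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian fields of Mat\'ern type can be discretised by testing a stochastic partial differential equation (SPDE) against finitely many functions. Liu, Guillas and Lai gave the resulting precision matrices for continuous bivariate splines of any degree. We prove their theorem from two observations. A least squares scheme says that the random spline is a standard Gaussian for a certain inner product, and a Galerkin scheme is a linear substitution in a Gaussian density. The proof uses no eigenfunction expansion and no stochastic Green's identity, and the covariance of the weights is never computed. The second order least squares formula depends on an integration by parts convention of the original paper. We show that the formula is false without this convention, and we identify the limit of the field it defines under mesh refinement.
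\end{abstract}

\section{Introduction}
\label{sec:intro}

Computation with a Gaussian field is much easier when its precision matrix can be written down directly. For Mat\'ern fields, such matrices come from the equation
\begin{equation}\label{spde}
(\kappa^2-\Delta)^{\alpha/2}(\tau x)=W,\qquad \kappa>0,\quad\tau>0,
\end{equation}
in which $W$ is Gaussian white noise. For $\alpha>1$, its stationary solution on $\mathbb{R}^2$ is the Mat\'ern field of smoothness $\alpha-1$ \citep{whittle}. \citet{lrl} discretised \eqref{spde} with piecewise linear elements for every positive integer $\alpha$. \citet{lgl} extended the construction to continuous splines of degree $d$ and added a least squares scheme for $\alpha=2$. Their main result, Theorem~\ref{main} below, gives the precision matrix for each scheme.

\citet{lgl} derive the added case and the assembly of the matrices. For the other cases they refer to Appendix D.3.1 of \citet{lrl}. That argument rests on generalised Green's identities, including one for the half-Laplacian that is proved by eigenfunction expansion. Each scheme is then written as a linear system, and the covariance of the noise is carried through the system.

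Several later accounts cover parts of the result. \citet[Theorem 3.1]{pd} and \citet[Proposition 2.1]{sy} treat all integer orders together, but they define the discrete field through the eigenpairs of a discrete Laplacian, so its agreement with the test equations is a further step. The shortest derivation from the test equations that we know for general $\alpha$ is in \citet[Section 2]{namb}. It computes and inverts covariances, and it handles the half power of the operator formally (see Remark 1 there). None of these three results includes the least squares scheme for $\alpha=2$. For that order, \citet{mgs} identify the precision with the matrix of a smoothing penalty. The general relation between precisions and inner products is described by \citet[Sections 2.2 and 2.7]{lbr}.

In this paper we read the density of the random spline directly from the test equations. The two least squares schemes are instances of one statement. Its simplest instance, of order zero, turns the Galerkin scheme for $\alpha=2$ into a step of the recursion. The four cases thus reduce to two short arguments. The only analysis left is one lemma on the half power, which we prove in a few lines without eigenfunctions, compactness or boundary regularity.

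The ingredients are classical, and the simplification lies in how few of them are needed. The description of a standard Gaussian that we use is in \citet[Proposition 2.1]{sheff}, whose Section 4.2 applies it to piecewise linear functions with the Dirichlet inner product. The recursion is due to \citet{lrl}. Our spline of order zero is, up to scale, the discrete white noise found for example in \citet{pd}. Lemma~\ref{root} is a special case of the second representation theorem \citep[Theorem VI.2.23]{kato}, and we prove it by the usual density argument.

Section~\ref{sec:main} sets out the schemes, states the theorem and gives two further results on the least squares case. Section~\ref{sec:discuss} comments on the scope of the argument. The Appendix contains all the proofs, and that of Theorem~\ref{main} consists of Appendices~\ref{app:pre} and~\ref{app:main}.

\section{SPDE precision matrices using bivariate splines}
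\label{sec:main}

\subsection{Splines in B-form}

Let $\Omega\subset\mathbb{R}^2$ be a bounded polygonal domain with a triangulation $\tri$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$. For $d\geq1$, let $S=S_d^0(\tri)$ consist of the continuous functions that are polynomials of degree at most $d$ on each triangle. This is a finite dimensional subspace of $H^1=H^1(\Omega)$, and the gradient of a spline can be computed triangle by triangle. The Laplacian computed triangle by triangle is denoted by $\Dp$.

On a triangle $T$ with barycentric coordinates $b_1,b_2,b_3$, the Bernstein polynomials
$$B^T_{ijk}=\frac{d!}{i!\,j!\,k!}\,b_1^ib_2^jb_3^k,\qquad i+j+k=d,$$
form a basis for the polynomials of degree at most $d$ \citep[Chapter 2]{ls}. The coefficients of a spline in these bases, listed over all triangles, are its B-coefficients. Fix any basis $\psi_1,\dots,\psi_m$ of $S$, and let $\mathbf{C}$ have the B-coefficients of $\psi_h$ as its $h$-th column. With $\xi$ and $\eta$ running over the triples $ijk$, put
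$$\mathbf{M}_T=\Big[\int_T B^T_\xi B^T_\eta\Big],\qquad
\mathbf{K}_T=\Big[\int_T \nabla B^T_\xi\cdot\nabla B^T_\eta\Big],\qquad
\mathbf{R}_T=\Big[\int_T \Delta B^T_\xi\,\Delta B^T_\eta\Big].$$
Let $\mathbf{M}_0$, $\mathbf{K}_0$ and $\mathbf{R}_0$ be the block diagonal matrices with these blocks, one for each $T\in\tri$.

\subsection{SPDE test equations with splines in B-form}

Give $H^1$ the inner product
$$a(u,v)=\kappa^2\langle u,v\rangle+\langle\nabla u,\nabla v\rangle .$$
Let $L$ be $\kappa^2-\Delta$ with Neumann boundary conditions. That is, $Lu=f$ means that $u\in H^1$, $f\in L^2$ and
\begin{equation}\label{defL}
a(u,v)=\langle f,v\rangle\qquad\text{for all }v\in H^1 .
\end{equation}
The positive square root $L^{1/2}$ is defined on all of $H^1$ (Appendix~\ref{app:pre}). White noise is the centred Gaussian family $\langle f,W\rangle$, $f\in L^2$, with covariance $\langle f,g\rangle$.

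For order $\alpha$ we seek a random spline $x_\alpha=\sum_h w_h\psi_h$, with weight vector $\mathbf{w}_\alpha$. The schemes of \citet{lgl} test \eqref{spde} against $L^{1/2}s$, $Ls$ or $s$, where $s\in S$:
\begin{align}
\tau\langle L^{1/2}s,L^{1/2}x_1\rangle&\deq\langle L^{1/2}s,W\rangle &&\text{(least squares)},\label{ls1}\\
\tau\langle Ls,Lx_2\rangle&\deq\langle Ls,W\rangle &&\text{(least squares, $d\geq2$)},\label{ls2}\\
\tau\langle s,Lx_2\rangle&\deq\langle s,W\rangle &&\text{(Galerkin)},\label{g2}\\
\langle s,Lx_\alpha\rangle&\deq\langle s,x_{\alpha-2}\rangle &&\text{(Galerkin, $\alpha\geq3$)}.\label{rec}
\end{align}
Each equality in distribution is required jointly for $s=\psi_1,\dots,\psi_m$, or equivalently, by linearity, jointly for all $s\in S$.

A continuous spline need not lie in the domain of $L$, so \eqref{ls2}--\eqref{rec} need a convention. We use the one in the proof of \citet[Appendix A.2]{lgl}. A pairing with one Laplacian is taken in the weak Neumann form $\langle s,-\Delta t\rangle=\langle\nabla s,\nabla t\rangle$, and the pairing of two Laplacians is taken triangle by triangle. Thus $\langle s,Lt\rangle$ means $a(s,t)$, and $\langle Ls,Lt\rangle$ means
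\begin{equation}\label{defb}
b(s,t)=\kappa^4\langle s,t\rangle+2\kappa^2\langle\nabla s,\nabla t\rangle+\langle\Dp s,\Dp t\rangle .
\end{equation}
In particular, as in that proof, the right side of \eqref{ls2} is the centred Gaussian family with covariance $b$.

For splines in the domain of $L$ these rules are identities. Indeed, taking $v$ supported inside a triangle in \eqref{defL} gives $Ls=\kappa^2s-\Dp s$, and then \eqref{defL} reads $-\langle\Dp s,v\rangle=\langle\nabla s,\nabla v\rangle$.

\begin{theorem}[\citealp{lgl}]\label{main}
Each scheme has a solution, which is unique in distribution. Its weight vector is Gaussian with mean zero. With
$$\mathbf{M}=\mathbf{C}'\mathbf{M}_0\mathbf{C},\qquad\mathbf{K}=\mathbf{C}'\mathbf{K}_0\mathbf{C},\qquad\mathbf{R}=\mathbf{C}'\mathbf{R}_0\mathbf{C},$$
the precision matrices are the following.
\begin{itemize}
\item[(1)] For $\alpha=1$,
$$\mathbf{Q}_1=\tau^2(\kappa^2\mathbf{M}+\mathbf{K}).$$
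\item[(2)] For $\alpha=2$, the Galerkin and least squares schemes give
$$\mathbf{Q}_2^{G}=\tau^2(\kappa^4\mathbf{M}+2\kappa^2\mathbf{K}+\mathbf{K}\mathbf{M}^{-1}\mathbf{K}),\qquad
\mathbf{Q}_2^{LS}=\tau^2(\kappa^4\mathbf{M}+2\kappa^2\mathbf{K}+\mathbf{R}).$$
\item[(3)] For $\alpha\geq3$, and with either choice of $\mathbf{Q}_2$,
\begin{align*}
\mathbf{Q}_\alpha={}&\kappa^4\mathbf{Q}_{\alpha-2}+\kappa^2(\mathbf{Q}_{\alpha-2}\mathbf{M}^{-1}\mathbf{K}+\mathbf{K}\mathbf{M}^{-1}\mathbf{Q}_{\alpha-2})\\
&+\mathbf{K}\mathbf{M}^{-1}\mathbf{Q}_{\alpha-2}\mathbf{M}^{-1}\mathbf{K}.
\end{align*}
\end{itemize}
\end{theorem}

\subsection{Properties of the least squares solution}

The results of this subsection are not used in the proof of Theorem~\ref{main}. The first shows that \eqref{defb} is a necessary part of its statement. There are two literal readings of the test function $(\kappa^2-\Delta)s$ in \eqref{ls2}. With the distributional Laplacian, it has a singular part on every edge across which $\nabla s$ jumps, so it is not in $L^2$ and cannot be paired with $W$. With the piecewise Laplacian, the scheme makes sense but has a different precision matrix.

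\begin{prop}\label{literal}
Replace $L$ in \eqref{ls2} by $\kappa^2-\Dp$, and take all pairings in $L^2$. Then the weights are centred Gaussian with precision
$$\mathbf{Q}_2^{LS}-\tau^2\kappa^2(\mathbf{J}+\mathbf{J}'),\qquad
\mathbf{J}_{ij}=\sum_{T\in\tri}\int_{\partial T}\psi_i\,\partial_n(\psi_j|_T),$$
where $\partial_n$ is the outward normal derivative. The matrix $\mathbf{J}+\mathbf{J}'$ is nonzero for every triangulation and every degree.
\end{prop}

The edge terms omitted in \eqref{defb} also matter when the mesh is refined.

\begin{prop}\label{limit}
Let $\tri_n$ be triangulations of a fixed Lipschitz polygon $\Omega$, with longest edge tending to zero and angles bounded away from zero. Let $d\geq2$, and let $y_n\in S_d^0(\tri_n)$ have centred Gaussian weights with precision $\mathbf{Q}_2^{LS}$. Then for every $f\in L^2$,
$$\operatorname{Var}\langle f,y_n\rangle\longrightarrow\tau^{-2}\big\langle f,(\kappa^4-2\kappa^2\Delta)^{-1}f\big\rangle,$$
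where the inverse is taken with Neumann boundary conditions.
\end{prop}

This limit is the variance for \eqref{spde} with $\alpha=1$ and with $(\kappa,\tau)$ replaced by $(\kappa/\sqrt2,\sqrt2\,\kappa\tau)$. For example, take $\Omega=(0,\pi)^2$, $\kappa=\tau=1$ and $f(u_1,u_2)=\cos u_1$. The limit is $\|f\|^2/3$, whereas the solution of \eqref{spde} with $\alpha=2$ gives $\|f\|^2/4$. Hence the weak convergence of the least squares solution to the field of order two, stated without proof in \citet[Section 2.3]{lgl}, does not hold. Neither proposition affects $\mathbf{Q}_1$, $\mathbf{Q}_2^G$ or the recursions started from them.

\section{Discussion}
\label{sec:discuss}

The B-form enters the proof only as a change of coordinates. The formulae for $\mathbf{Q}_1$, $\mathbf{Q}_2^G$ and the recursion therefore hold on any finite dimensional subspace of $H^1$, with $\mathbf{M}$ and $\mathbf{K}$ its mass and stiffness matrices. The formula for $\mathbf{Q}_2^{LS}$ holds on any subspace of $S$. It needs no convention when that subspace lies in the domain of $L$, as it does for $C^1$ splines with zero normal derivative on $\partial\Omega$. On the full space $S_d^0(\tri)$, Proposition~\ref{limit} shows that $\mathbf{Q}_2^{LS}$ defines a valid Gaussian model which is not a consistent approximation of the field of order two.

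\appendix
\section{Appendix}

\subsection{Preliminaries on the half power}
\label{app:pre}

We first recall the definition of $L^{1/2}$. By the Riesz representation theorem, \eqref{defL} has a unique solution $u=Gf$ for every $f\in L^2$, and
\begin{equation}\label{green}
\langle f,Gg\rangle=a(Gf,Gg).
\end{equation}
So $G=L^{-1}$ is symmetric and nonnegative on $L^2$. It is bounded because $\kappa^2\|Gf\|^2\leq\langle f,Gf\rangle$, and injective because $H^1$ is dense in $L^2$. Its bounded nonnegative square root $G^{1/2}$ is then injective too, and $L^{1/2}$ is the inverse of $G^{1/2}$.

\begin{lemma}\label{root}
The operator $L^{1/2}$ is defined on $H^1$, and $\langle L^{1/2}u,L^{1/2}v\rangle=a(u,v)$ for all $u,v\in H^1$.
\end{lemma}

\begin{proof}
The range of $G$ is dense in $H^1$, since any $v$ that is $a$-orthogonal to it has $\|v\|^2=a(Gv,v)=0$. Given $v\in H^1$, choose $f_n$ with $Gf_n\to v$ in $H^1$. By \eqref{green}, $\|G^{1/2}f\|^2=a(Gf,Gf)$ for all $f$. Hence $G^{1/2}f_n$ is Cauchy in $L^2$, and its limit $g$ has $\|g\|^2=a(v,v)$. Also $G^{1/2}g=\lim Gf_n=v$, so $g=L^{1/2}v$. Polarisation gives the identity.
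\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\label{app:main}

Expanding $\psi_i$ and $\psi_j$ in the Bernstein basis on each triangle, and summing over the triangles, gives
$$\langle\psi_i,\psi_j\rangle=\mathbf{M}_{ij},\qquad
\langle\nabla\psi_i,\nabla\psi_j\rangle=\mathbf{K}_{ij},\qquad
\langle\Dp\psi_i,\Dp\psi_j\rangle=\mathbf{R}_{ij}.$$

\paragraph{Least squares schemes.}
Let $q$ be an inner product on $S$, and consider the following condition on a random spline $x$:
\begin{equation}\label{std}
\big(\tau q(s,x)\big)_{s\in S}\ \text{ is a centred Gaussian family with covariance }q.
\end{equation}
By linearity it is enough to let $s$ run through a $q$-orthonormal basis. The condition then says that the coordinates of $\tau x$ in that basis are independent standard normal variables. So \eqref{std} holds if and only if $x$ has density proportional to $\exp\{-\tau^2q(x,x)/2\}$, that is, if and only if its weights are centred Gaussian with precision $\tau^2[q(\psi_i,\psi_j)]$.

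By Lemma~\ref{root}, scheme \eqref{ls1} is \eqref{std} with $q=a$. Scheme \eqref{ls2} is \eqref{std} with $q=b$, which is an inner product since $b(s,s)\geq\kappa^4\|s\|^2$. This gives $\mathbf{Q}_1$ and $\mathbf{Q}_2^{LS}$.

\paragraph{Galerkin schemes.}
Let $x_0$ satisfy \eqref{std} with $q=\langle\cdot,\cdot\rangle$. Its precision is $\mathbf{Q}_0=\tau^2\mathbf{M}$, and $\tau\langle s,x_0\rangle\deq\langle s,W\rangle$ jointly in $s$. Hence \eqref{g2} is the case $\alpha=2$ of \eqref{rec}. For every $\alpha\geq2$, equation \eqref{rec} reads $(\kappa^2\mathbf{M}+\mathbf{K})\mathbf{w}_\alpha\deq\mathbf{M}\mathbf{w}_{\alpha-2}$. Both matrices are positive definite, so this is the invertible substitution
$$(\kappa^2\mathbf{I}+\mathbf{M}^{-1}\mathbf{K})\,\mathbf{w}_\alpha\deq\mathbf{w}_{\alpha-2}.$$
By induction, $\mathbf{w}_{\alpha-2}$ has density proportional to $\exp(-\mathbf{w}'\mathbf{Q}_{\alpha-2}\mathbf{w}/2)$. Substituting, we see that \eqref{rec} holds if and only if $\mathbf{w}_\alpha$ is centred Gaussian with precision
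$$\mathbf{Q}_\alpha=(\kappa^2\mathbf{I}+\mathbf{K}\mathbf{M}^{-1})\,\mathbf{Q}_{\alpha-2}\,(\kappa^2\mathbf{I}+\mathbf{M}^{-1}\mathbf{K}).$$
Multiplied out, this is $\mathbf{Q}_2^G$ when $\alpha=2$ and part (3) when $\alpha\geq3$. \qed

\subsection{Proof of Proposition~\ref{literal}}

The Laplacian lowers the degree of a nonzero polynomial, so $\kappa^2-\Dp$ is injective on $S$. The modified scheme is therefore \eqref{std} for the inner product
$$q(s,t)=\langle(\kappa^2-\Dp)s,(\kappa^2-\Dp)t\rangle .$$
Green's formula on each triangle gives $-\langle\psi_i,\Dp\psi_j\rangle=\mathbf{K}_{ij}-\mathbf{J}_{ij}$. Hence
$$[q(\psi_i,\psi_j)]=\kappa^4\mathbf{M}+\kappa^2(2\mathbf{K}-\mathbf{J}-\mathbf{J}')+\mathbf{R},$$
which gives the stated precision. Now let $s$ be a nonconstant continuous piecewise linear function, with weight vector $\mathbf{v}$. Then $\Dp s=0$, so $\mathbf{v}'\mathbf{J}\mathbf{v}=\mathbf{v}'\mathbf{K}\mathbf{v}=\|\nabla s\|^2>0$. Thus $\mathbf{J}+\mathbf{J}'\neq\mathbf{0}$. \qed

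\subsection{Proof of Proposition~\ref{limit}}

By Appendix~\ref{app:main}, $\tau y_n=\sum_i z_ie_i$, where the $e_i$ form a $b$-orthonormal basis of $S_d^0(\tri_n)$ and the $z_i$ are independent standard normal variables. The Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
\tau^2\operatorname{Var}\langle f,y_n\rangle=\sum_i\langle f,e_i\rangle^2
=\max_{0\neq s\in S_d^0(\tri_n)}\frac{\langle f,s\rangle^2}{b(s,s)} .
\end{equation}
Put $c(u,v)=\kappa^4\langle u,v\rangle+2\kappa^2\langle\nabla u,\nabla v\rangle$ on $H^1$. Let $u=(\kappa^4-2\kappa^2\Delta)^{-1}f$, so that $\langle f,v\rangle=c(u,v)$ for all $v\in H^1$. Let $u_n$ be the $c$-orthogonal projection of $u$ onto $S_1^0(\tri_n)$. We have $b(s,s)\geq c(s,s)$ on $S_d^0(\tri_n)$, with equality on the subspace $S_1^0(\tri_n)$. Restricting the maximum in \eqref{var} to that subspace gives a lower bound, and the Cauchy--Schwarz inequality for $c$ gives an upper bound:
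$$c(u_n,u_n)\leq\tau^2\operatorname{Var}\langle f,y_n\rangle\leq c(u,u)=\langle f,u\rangle .$$
Functions smooth up to the boundary are dense in $H^1$, and under the mesh assumptions their piecewise linear interpolants converge to them in $H^1$ \citep[Chapters 1 and 4]{bs}. Hence $u_n\to u$ in $H^1$, and the lower bound tends to the upper bound. \qed

\end{document}
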